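# A SHORT PROOF OF ZANGWILL'S CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangwill showed that two conditions on an iterative procedure in a metric space imply convergence in his sense. The procedure may be set-valued and nonautonomous, and its merit function need not increase at every step. His proof, like the textbook proof of the monotone case, first shows that the merit values have a limit. The proof given here omits that step and uses a single iterate and a single closed level set. No hypothesis is added. The version for closed maps is included, as is the converse, which does not need a closed solution set.

## Background and Summary

Almost sixty years ago Zangwill [10] found conditions from which the convergence of many programming algorithms could be deduced. His main result, Theorem 1 of [10], allows the iteration to change from step to step and the merit function $Z$ to fall temporarily. Its special case for a fixed closed map and monotone merit values is Convergence Theorem A of his book [11]. That case appears in textbooks [7] and is still a standard tool [6].

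These results are customarily proved in two stages. First, the whole sequence of values $Z(z^k)$ is shown to converge, so that $Z$ has the same value at every cluster point of the iterates. Second, a cluster point that is not a solution is shown to contradict this. The discrete invariance principle is proved on the same plan [1, Theorem C.1]. In [10] nearly all the work lies in the first stage. One takes the minimum of $Z$ over each tail of the sequence, extracts a convergent subsequence of the minimizers, and compares its limit, from above and from below, with an arbitrary cluster point.

The first stage can be compressed by the use of lower limits. But is it needed at all? The proof below does without it. Once one iterate is better than a point $p$, the sequence is eventually confined to a closed set that misses $p$, and so it cannot cluster at $p$. No limit of the merit values is formed, no minimum or supremum is taken, and no subsequence is extracted.

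Several earlier ideas are close to this one. For monotone sequences, the fact that no iterate is better than a cluster point is familiar and is implicit in the textbook proof [7]. The level set is used much as a cut is used in Kelley's cutting plane method [5]. Polak [8], Dubois [2] and Huard [3] gave alternative or weaker hypotheses, and conditions of this type are compared in [9]. Jacobsen [4] pointed out that Zangwill's conditions amount to a restatement of his definition of convergence. I know [2], [3] and [4] only through their abstracts, and cannot exclude that so elementary an argument has been noticed before. The contribution offered here is the proof of Theorem 1. No priority is claimed for the statements that accompany it.

## The Iterative Procedure

Let $(V,\rho)$ be a metric space. An *iterative procedure* consists of sets $V_k\subset V$, $k\ge 1$, together with a set of successors $A_k(z)\subset V_{k+1}$ for each $z\in V_k$. A *run* starts from some $z^1\in V_1$. It stops at $z^k$ if $A_k(z^k)$ is empty, and otherwise continues with some $z^{k+1}\in A_k(z^k)$. The procedure is *autonomous* if $V_k=V$ and $A_k=A$ for every $k$.

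A *cluster point* of an infinite run is the limit of one of its subsequences. The letters $K$ and $K'$ denote infinite sets of indices.

## The Convergence Conditions

Fix an arbitrary set $\Omega\subset V$, whose members are called *solutions*. Following [10], the procedure is a *convergent algorithm* if each of its runs has these two properties.

**(a)** When the run stops, the procedure indicates either that the last point is a solution or that there are no solutions. When $z^k$ is a solution, so is every member of $A_k(z^k)$.

**(b)** Suppose the run is infinite and contains no solution. If it lies in no compact set, then $\Omega$ is empty. If it lies in a compact set, then all its cluster points are solutions.

## Sufficient Conditions

Zangwill's conditions are the following. They are imposed on each run, and the function $Z$ is allowed to depend on the run.

**Condition I.**

- **I-a)** Property (a) holds.
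- **I-b)** If the run is infinite and contains no solution, and $\Omega$ is not empty, then the run lies in a compact set.

**Condition II.** If the run lies in a compact set $X$, there is a continuous function $Z:X\to\mathbb R$ with these properties.

- **II-a)** For each $k$, the inequality $Z(z^\ell)\ge Z(z^k)$ holds for all but finitely many indices $\ell$ of the run.
- **II-b)** If the run is infinite and contains no solution, then for each cluster point $p\notin\Omega$ there is a cluster point $q$ with $Z(q)>Z(p)$.

Since $X$ is closed, it contains all the cluster points, so $Z$ is defined at them.

**Theorem 1** (Zangwill). *An iterative procedure on a metric space that satisfies Conditions I and II is a convergent algorithm.*

**Proof.** Condition I-a is (a), and I-b is the contrapositive of the first assertion of (b). For the second assertion, take an infinite run of nonsolutions in a compact set $X$, and suppose it has a cluster point $p\notin\Omega$.

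By II-b there is a cluster point $q$ with $Z(q)>Z(p)$. As $Z$ is continuous at $q$, some iterate $z^k$ has $Z(z^k)>Z(p)$. The closed set
$$\{x\in X : Z(x)\ge Z(z^k)\}$$
therefore misses $p$, while by II-a it contains $z^\ell$ for all large $\ell$. Hence $p$ is not a cluster point, a contradiction.

Q.E.D.

The form of the theorem most often quoted concerns autonomous procedures. The map $A$ is *closed at* $p$ if $x^j\to p$, $y^j\to q$ and $y^j\in A(x^j)$ together imply $q\in A(p)$.

**Condition II′.** If the run lies in a compact set $X$, there is a continuous function $Z:X\to\mathbb R$, and the following hold.

- **II′-a)** Whenever $x,y\in X$ and $y\in A(x)$, one has $Z(y)\ge Z(x)$, with strict inequality if $x\notin\Omega$.
- **II′-b)** The map $A$ is closed at every point of $X\setminus\Omega$.

**Corollary 1-1** (Zangwill). *An autonomous procedure on a metric space that satisfies Conditions I and II′ is a convergent algorithm.*

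**Proof.** The reduction is that of [10]. By II′-a the values $Z(z^k)$ are nondecreasing, which gives II-a. For II-b, let $z^k\to p\notin\Omega$ along $K$. By compactness, $z^{k+1}$ tends to some $q\in X$ along a set $K'\subset K$. Then $q$ is a cluster point, $q\in A(p)$ by II′-b, and $Z(q)>Z(p)$ by II′-a. Theorem 1 now applies.

Q.E.D.

Neither this construction of $q$ nor the contradiction drawn from it uses the fact that the iterates are nonsolutions. So under II′ alone, every cluster point of an infinite run in a compact set is a solution. This is the conclusion of Convergence Theorem A for infinite runs.

The last step in the proof of Theorem 1 needs neither compactness nor full continuity. Recall that $Z$ is *upper semicontinuous* if every set $\{x: Z(x)\ge c\}$ is closed.

**Corollary 1-2.** *Let $\{z^k\}$ be an infinite sequence in a metric space $X$, and let $Z:X\to\mathbb R$ be upper semicontinuous and satisfy II-a. If $p\in X$ and $Z(z^k)>Z(p)$ for some $k$, then $p$ is not a cluster point.*

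**Proof.** The closed set $\{x: Z(x)\ge Z(z^k)\}$ misses $p$ and contains a tail of the sequence.

Q.E.D.

This step is not the customary first stage in disguise, for under the hypotheses of Corollary 1-2 the conclusion of that stage can fail. On $X=[-1,1]$ put $Z(1)=2$ and $Z(x)=|x|$ for $x\ne 1$, and let $z^k=(-1)^k(1-1/k)$. Then $Z$ is upper semicontinuous and $Z(z^k)$ increases, yet $Z$ takes different values at the cluster points $1$ and $-1$.

## Necessary Conditions for Convergence

Theorem 2 of [10] is the converse of Theorem 1 for closed $\Omega$. It is proved there by taking $Z$ to be minus the distance to $\Omega$. Because the inequality in II-a is not strict, a constant function suffices, and $\Omega$ need not be closed. This should be regarded as a form of Jacobsen's observation [4].

**Theorem 2.** *For any solution set $\Omega$, a convergent algorithm satisfies Conditions I and II.*

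**Proof.** Condition I restates (a) and the first assertion of (b). For Condition II, take $Z=0$ on all of $V$. Then II-a holds with equality. By the second assertion of (b), an infinite run of nonsolutions in a compact set has no cluster point outside $\Omega$, so II-b is vacuous.

Q.E.D.

## Application to Unconstrained Maxima

Corollary 1-2 asks for only one iterate that is better than $p$, and this can also shorten the analysis of a particular method. Consider the first class of examples in [10]. Let $f:\mathbb R^n\to\mathbb R$ and $b:\mathbb R^n\to\mathbb R^n$ be continuous. Let $\{x^k\}$ be an infinite sequence in which $x^{k+1}$ maximizes $f$ on the ray $\{x^k+\tau b(x^k):\tau\ge0\}$. Then every cluster point $p$ maximizes $f$ on its own ray $\{p+\tau b(p):\tau\ge 0\}$.

To see this, note that $f(x^k)$ is nondecreasing, so II-a holds with $Z=f$. Suppose $f(p+\tau b(p))>f(p)$ for some $\tau\ge 0$. By continuity, an iterate $x^k$ close enough to $p$ satisfies
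$$f(x^{k+1})\ge f(x^k+\tau b(x^k))>f(p),$$
contrary to Corollary 1-2. There is no need to pass to a limit of the step lengths or to show that the line search is a closed map.

If $f$ is continuously differentiable, it follows that $\nabla f(p)\cdot b(p)\le 0$. Thus $\nabla f(p)=0$ for Cauchy's direction $b=\nabla f$. The same holds for the Newton direction $b=-H^{-1}\nabla f$ when the Hessian $H$ is continuous and everywhere negative definite.

## Conclusion

Zangwill's theorem, in its general nonautonomous and nonmonotone form, rests on two facts. Condition II-b supplies an iterate that is better than a supposed cluster point outside $\Omega$. Condition II-a then keeps the tail of the sequence away from that point. The convergence of the merit values is not required.
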